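# A HIERARCHY OF PHASE TRANSITIONS BETWEEN SEPARABILITY AND MLE EXISTENCE IN MULTINOMIAL LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a multinomial logistic likelihood has no finite maximizer, which classes can still be compared? We show that, for almost every design, the answer is a partition of the classes: the blocks are strictly linearly separable, and each block has a finite maximum-likelihood estimator (MLE) of its own. Blocks merge as observations accumulate. For Gaussian features and a fixed number $K$ of classes, the sample size at which two classes merge, divided by the dimension, converges to the value of a finite-dimensional optimization problem. These limits form an ultrametric and give up to $K-1$ sharp phase transitions. The last is the known threshold for MLE existence, and the first is the threshold for multiclass linear separability. Conversely, every ultrametric with sufficiently large entries arises from a softmax model. The hierarchy can also collapse completely. For exchangeable classes or a strong full-rank signal, with probability tending to one, a single observation takes the sample from linear separability to a finite MLE.

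## 1 INTRODUCTION

With two classes and continuous features, a sample almost surely either is linearly separable or has a finite logistic MLE. With three or more classes, a third outcome can have probability close to one. No linear classifier fits the labels, yet the likelihood is maximized only at infinity. Some log-odds then diverge while others converge. We ask which ones converge, how this changes with the sample size, and which patterns a softmax model can produce.

Albert & Anderson (1984) call the third outcome quasi-complete separation. For two classes, the single transition was located by Cover (1965) under random labels and by Candès & Sur (2020) under a Gaussian logistic model. Anonymous (2026) recently found the threshold for existence of the multinomial MLE. It is a supremum over positive-semidefinite matrices $H$, in which singular matrices must be allowed. In one three-class example, that paper also shows that every separator ties two identically distributed classes (its Appendix J). It does not determine what the separators look like in general, or when the sample is linearly separable.

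**Our contributions.** We describe the whole range below the existence threshold.

- For almost every design and every labeling, quasi-complete separation is complete separation of a partition of the classes (Theorem 2.1).
- We compute the threshold at which each pair of classes merges (Theorem 2.3). The smallest is the threshold for linear separability, obtained by restricting the supremum above to nonsingular $H$. The labels may follow any positive multi-index law.
- We give conditions under which all classes merge at exactly the same observation (Theorem 3.1).
- Among sufficiently large thresholds, the ultrametric inequality is the only constraint. Every rooted tree is the merger tree on an open set of softmax parameters (Theorem 3.2).

The main difficulty is to rule out partial ties. A priori, two classes could be forced to tie at some observations while keeping different coefficients. This does happen for special designs, even in general position (Remark A.3). We exclude it by showing that the class coefficients are harmonic on a directed graph built from a dual certificate, and then applying a maximum principle.

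Related work describes estimates at infinity for a given sample through its recession cone (Geyer, 2009; Kosmidis, 2026; Sablica et al., 2026). We identify the span of that cone, and the consequences for the likelihood then follow by their standard reasoning. Lesaffre & Albert (1989) identified separation between clusters of classes as one cause of nonexistence. Theorem 2.1 shows that it is almost surely the only cause; for two classes, see Kuchelmeister (2024). The generic rank of the tie equations was studied in scene analysis (Whiteley, 1989), and our rank-perturbation step comes from rigidity theory (Connelly, 2005). Multiclass thresholds have been studied for Potts perceptrons by the replica method (Nadal & Rau, 1991), and for Gaussian mixtures (Kini & Thrampoulidis, 2021; Loureiro et al., 2021). The matrix Gaussian min–max theorem of Ghane et al. (2026) gives normalized optimal values, which do not by themselves distinguish exact ties from small margins. From Anonymous (2026) we take the formulation of population feasibility and three technical results, stated in Appendix B.1.

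## 2 MODEL AND PHASE TRANSITIONS

**Notation.** The classes are $0,\dots,q$, where $q=K-1\ge1$. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and put $e_0=0$. Write $v_j=e_j^\top v$ for a vector and $B_j=Be_j$ for a matrix. The decision cone of class $y$ and its polar are

$$\mathcal C_y=\{v:v_y\ge v_k\text{ for all }k\},\qquad \mathcal C_y^\circ=\Big\{\sum_{k\ne y}f_k(e_k-e_y):f_k\ge0\Big\}.$$

The coefficients $f_k$ are unique. For a set $A$ of classes, let $E_A=\operatorname{span}\{e_j-e_k:j,k\in A\}$. Only differences between classes matter, so the choice of baseline is immaterial. We write "w.h.p." for "with probability tending to one as $d\to\infty$."

### 2.1 The class partition

We observe $x_i\in\mathbb R^d$ with labels $Y_i$, for $i\le n$. Put $\bar x_i=(x_i,1)$ if an intercept is fitted, and $\bar x_i=x_i$ otherwise. Results hold for both conventions unless one is specified. The fitted class probabilities are proportional to $\exp(\bar x_i^\top\Theta_j)$.

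A *separator* is a matrix $B$, possibly zero, such that

$$\bar x_i^\top(B_{Y_i}-B_k)\ge0\qquad(i\le n,\ k\ne Y_i).$$

The sample is *separable* if some separator makes all these inequalities strict. A unique finite MLE exists exactly when zero is the only separator (Albert & Anderson, 1984).

Write $j\sim k$ if $B_j=B_k$ for every separator, and let $\Pi_n$ be the resulting partition of the classes. It can only become coarser as $n$ grows.

We use two operations on a problem. *Restricting* to a set $A$ keeps only the classes in $A$ and their observations. *Pooling* by a partition $\Pi$ replaces each label by its block. Call $A$ *estimable* if the restricted problem has a unique finite MLE, and call $\Pi$ *separable* if the pooled problem is separable. A one-class problem has both properties.

**Theorem 2.1.** *For Lebesgue-almost every $(x_1,\dots,x_n)$, the following hold for all labelings.*

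*(a) The partition $\Pi_n$ is separable and refines every separable partition.*

*(b) Its blocks are exactly the maximal estimable sets.*

*(c) Along every likelihood-maximizing sequence, the contrasts $\Theta_j-\Theta_k$ within a block converge to their MLE in the problem restricted to that block. If $k\not\sim Y_i$, then $\bar x_i^\top(\Theta_{Y_i}-\Theta_k)\to\infty$.*

The proof is in Appendix A. The theorem replaces the binary dichotomy by two statements. The sample is separable if and only if no set of two or more classes is estimable. The MLE exists if and only if no partition with two or more blocks is separable.

### 2.2 The merging thresholds

**Assumption 2.2.** The observations are iid. After an invertible linear change of features, $x=(z_0,g)\in\mathbb R^s\times\mathbb R^{d-s}$, where $g$ is standard Gaussian and independent of $(z_0,Y)$. The integers $s,K$ and the law of $(z_0,Y)$ do not depend on $d$. The density of $z_0$ is bounded by a multiple of the standard Gaussian density, and $\mathbb P(Y=y\mid z_0)>0$ almost surely for every $y$.

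The main example is the *softmax model $(S,b_0)$*. Here $x$ is a nondegenerate centered Gaussian vector, and the true log-odds are affine in $x$ with law $N(b_0,S)$. The assumption also covers Gaussian mixtures with a common covariance and fixed whitened means. It is preserved by restricting and pooling.

Let $T_{jk}$ be the first $n$ at which $j\sim k$. By Theorem 2.1, almost surely the sample ceases to be separable at time $T_{\rm sep}=\min_{j\ne k}T_{jk}$, and the MLE first exists at time $T_\star=\max_{j\ne k}T_{jk}$.

Put $t=(z_0,1)$ if an intercept is fitted, and $t=z_0$ otherwise. Let $z_1\sim N(0,I_q)$ be independent of $(z_0,Y)$. For $H\succeq0$ and a matrix $M$, consider the ratio of Anonymous (2026),

$$R(H,M)=\inf_{\Lambda\succeq0,\ \operatorname{tr}\Lambda=1}\ \frac{\operatorname{tr}(\Lambda H^2)}{\mathbb E\operatorname{dist}^2_\Lambda(Mt+Hz_1,\mathcal C_Y)}.\tag{1}$$

Here $\operatorname{dist}_\Lambda^2(v,\mathcal C)=\inf_{c\in\mathcal C}(v-c)^\top\Lambda(v-c)$, and a zero denominator gives $+\infty$. Define

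$$\boxed{\ \alpha_{jk}=\sup_{H(e_j-e_k)\ne0,\ M}R,\qquad \alpha_{\rm sep}=\sup_{H\succ0,\ M}R,\qquad \alpha_\star=\sup_{H\ne0,\ M}R.\ }\tag{2}$$

Write $\alpha_{\rm sep}(\Pi)$ and $\alpha_\star(A)$ for the thresholds of pooled and restricted problems. Times and thresholds of a restricted problem always count all observations, including discarded ones. This inserts $\mathbb 1\{Y\in A\}$ into the expectation in (1).

**Theorem 2.3.** *Under Assumption 2.2, for all $j\ne k$, we have $2\le\alpha_{jk}<\infty$ and*

$$T_{jk}/d\longrightarrow\alpha_{jk}\quad\text{in probability}.$$

*The thresholds form an ultrametric: $\alpha_{jk}\le\max\{\alpha_{jl},\alpha_{lk}\}$ for distinct $j,k,l$. Their minimum is $\alpha_{\rm sep}$ and their maximum is $\alpha_\star$. Moreover,*

$$\alpha_{jk}=\min_{A\supseteq\{j,k\}}\alpha_\star(A)=\max_{\Pi\text{ splitting }j\text{ from }k}\alpha_{\rm sep}(\Pi).\tag{3}$$

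The proof is in Appendix C. An ultrametric on $K$ points has at most $K-1$ distinct positive values. If $n/d\to\alpha$ and $\alpha$ is not one of them, then w.h.p. $j\sim k$ holds exactly when $\alpha>\alpha_{jk}$. In particular,

$$\mathbb P\{\text{the sample is linearly separable}\}\longrightarrow\begin{cases}1,&\alpha<\alpha_{\rm sep},\\0,&\alpha>\alpha_{\rm sep}.\end{cases}$$

For fixed softmax parameters, the limit of $T_\star/d$ recovers the main theorems of Anonymous (2026). Equation (3) also explains their singular matrices. It suffices to consider those whose range consists of all predictors constant on the blocks of a partition. For three classes, the circle of normalized rank-one matrices reduces to three points.

**Proof strategy.** If a problem is not separable, it has a nonzero dual certificate. A rerouting lemma converts any such certificate into one that is supported on a set $A$ of classes and spans $E_A$. This forces all classes in $A$ to merge. We pool them and repeat until the pooled problem is separable. The rerouting lemma applies both to a generic finite sample and to the population problem.

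## 3 INTERPRETING THE HIERARCHY

### 3.1 Binary and three-class benchmarks

Let $A,A'$ be disjoint nonempty sets of classes, and put $\rho(u)=\mathbb E(N(0,1)-u)_+^2$. By (1), the binary problem of $A$ against $A'$ has threshold $1/h(A,A')$, where

$$h(A,A')=\min_\theta\ \mathbb E\big[\rho(\theta^\top t)\mathbb 1\{Y\in A\}+\rho(-\theta^\top t)\mathbb 1\{Y\in A'\}\big].\tag{4}$$

Since $\rho(u)+\rho(-u)=1+u^2$ and the class probabilities are positive, the minimum is attained and positive. Taking $\theta=0$ gives $h\le1/2$.

For the true predictors $(0,10x_1,10x_1)$ with $x_1\sim N(0,1)$ and a fitted intercept, Anonymous (2026) proves $\alpha_\star>4$ and computes $\alpha_\star\approx10.128$. Here $h(\{1\},\{2\})=\mathbb P(Y\ne0)/2>1/4$. Theorem 2.3 therefore gives

$$\alpha_{\rm sep}=\alpha_{12}=\frac2{\mathbb P(Y\ne0)}<4,\qquad\alpha_{01}=\alpha_{02}=\alpha_\star.$$

The hierarchy is not single-linkage clustering of the binary thresholds. With three uniform labels independent of the features, each pair remains separable until $n\approx3d$. All three classes nevertheless merge at the null threshold $n\approx12d/5$.

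### 3.2 One observation can merge all classes

**Theorem 3.1.** *In the softmax model, $\mathbb P(T_{\rm sep}=T_\star)\to1$ for all parameters in a neighborhood of each of the following.*

*(a) Exchangeable classes: $S=\gamma^2(I_q+\mathbf 1\mathbf 1^\top)$ with $\gamma\ge0$, and $b_0=0$.*

*(b) No signal and no fitted intercept: $S=0$, with any $b_0$.*

*(c) Strong signal: $S=\gamma^2S_0$, with any $S_0\succ0$, any $b_0$, and $\gamma\ge\gamma_0(S_0,b_0)$.*

*If $S=0$ and an intercept is fitted, then w.h.p. every $\Pi_n$ has at most one nonsingleton block. Each class in that block is more probable than each class outside it.*

The proof is in Appendix D.2. In cases (a)–(c), the two integer-valued times coincide, so w.h.p. no sample size exhibits quasi-complete separation.

### 3.3 Every hierarchy occurs

An ultrametric $u$ on the classes corresponds to a rooted tree whose leaves are the classes. Each internal node $\nu$ has at least two children and a height $u_\nu$. Heights increase strictly toward the root, and $u_{jk}$ is the height of the lowest common ancestor of $j$ and $k$. Let $A_\nu$ be the set of classes at or below $\nu$.

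**Theorem 3.2.** *For every $K$ there is $c_K<\infty$ with the following property. If $u$ is an ultrametric with $\min_{j\ne k}u_{jk}>c_K$, then some softmax model $(S,0)$ with $S\succ0$ satisfies*

$$\alpha_{jk}=u_{jk}\qquad\text{for all }j\ne k.$$

*For all parameters in a neighborhood of $(S,0)$, w.h.p. the sets that occur as a block of some $\Pi_n$ are exactly the sets $A_\nu$.*

The proof is in Appendix D.3. Thus any number of transitions from $1$ to $K-1$ is possible. Simultaneous mergers of three or more blocks are stable under perturbation and need no symmetry.

## 4 DISCUSSION

Linear separability and MLE existence are the two ends of one merging process. Between them, the likelihood is maximized by classifying the blocks perfectly and fitting an ordinary multinomial model within each block. This description holds for any features with a joint density.

The threshold formulas require Gaussian residual features and fixed $K$. We have not determined which ultrametrics with small entries occur; the bound $\alpha_{jk}\ge2$ shows that some restriction is necessary. It would also be interesting to follow the growth of the largest block when $K$ increases with $d$.

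## A FINITE-SAMPLE FOUNDATIONS

### A.1 Rerouting a certificate

**Lemma A.1.** *Let $(Y,p)$ be a random pair with $p\in\mathcal C_Y^\circ$, where $p$ is not almost surely zero. There are a set $A$ with $|A|\ge2$ and a linear map $L:\mathbb R^q\to E_A$ with the following properties. Almost surely, $Lp\in\mathcal C_Y^\circ$, and $Lp=0$ when $Y\notin A$. No proper subspace of $E_A$ contains $Lp$ almost surely.*

*Proof.* Write $p=\sum_kf_k(e_k-e_Y)$. Draw an edge $y\to k$ if $\mathbb P(Y=y,\ f_k>0)>0$. By following edges backward, choose a strongly connected component $A_0$ that contains the tail of an edge and receives no edge from outside.

If $|A_0|\ge2$, choose $k_0\in A_0$. Otherwise choose $k_0\notin A_0$. Put $A=A_0\cup\{k_0\}$. Let $\phi$ fix each class in $A_0$ and send every other class to $k_0$. Since $e_0,\dots,e_q$ are affinely independent, the rule $L(e_k-e_y)=e_{\phi(k)}-e_{\phi(y)}$ defines a linear map.

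If $Y\notin A_0$, then $f_k=0$ for all $k\in A_0$, so $Lp=0$. If $Y\in A_0$, then $Lp=\sum_kf_k(e_{\phi(k)}-e_Y)\in\mathcal C_Y^\circ$.

It remains to show that $a^\top Lp=0$ almost surely forces $a_j$ to be constant on $A$. If $A_0=\{y\}$, this holds because $Lp$ is a nonzero multiple of $e_{k_0}-e_y$ with positive probability. Otherwise, let $y$ maximize $a_j$ over $A$. On $\{Y=y\}$,

$$0=\sum_kf_k(a_{\phi(k)}-a_y),$$

and no term is positive. Every out-neighbor of $y$ in $A$ is therefore also a maximizer. Strong connectivity completes the proof. □

### A.2 Generic designs

Let $X$ have rows $\bar x_i^\top$. For a set $\mathcal I$ of triples $(i,j,k)$, define the linear map

$$\mathcal R_{\mathcal I}(X):B\mapsto\big(\bar x_i^\top(B_j-B_k)\big)_{(i,j,k)\in\mathcal I}.$$

Call $X$ *generic* if, for every $\mathcal I$ and every number of classes up to $K$, it maximizes the rank of this map among all matrices of its size.

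Nongeneric matrices lie in finitely many proper algebraic sets. Genericity is also unchanged when rows are multiplied by nonzero scalars. Hence, by Fubini's theorem, almost every design with a constant last column is generic too.

**Lemma A.2.** *Let $X$ be generic and let $B$ be a separator. If $p_i\in\mathcal C_{Y_i}^\circ$ and $\sum_i\bar x_ip_i^\top=0$, then $Bp_i=0$ for every $i$.*

*Proof.* Write $p_i=\sum_kf_{ik}(e_k-e_{Y_i})$. Let $\mathcal I=\{(i,k,Y_i):f_{ik}>0\}$ and $\mathcal R=\mathcal R_{\mathcal I}$. The hypothesis says that $f^\top\mathcal R(X)=0$. All entries of $\mathcal R(X)B$ are nonpositive, so $\mathcal R(X)B=0$.

Let $r=\operatorname{rank}\mathcal R(X)$, and choose $U,V$ with $U^\top\mathcal R(X)V=I_r$. Regarding $B$ as a vector, we have for every $X'$

$$\det\big([U,f]^\top\mathcal R(X+\varepsilon X')[V,B]\big)=\varepsilon f^\top\mathcal R(X')B+O(\varepsilon^2).$$

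The left side vanishes because $r$ is the maximal rank. Thus $\sum_ix_i'^\top Bp_i=0$ for all choices of the rows $x_i'$. □

### A.3 Proof of Theorem 2.1

Assume that $X$ is generic.

(a) By the definition of $\Pi_n$, pooling by $\Pi_n$ does not change the separators. Suppose the pooled problem is not separable. Gordan's alternative gives vectors $p_i$ in its polar cones, not all zero, with $\sum_i\bar x_ip_i^\top=0$.

Apply Lemma A.1 to a uniformly chosen observation. The vectors $Lp_i$ satisfy the hypotheses of Lemma A.2 and span $E_A$, for a set $A$ of at least two blocks. Every separator therefore has equal columns on these blocks, contradicting the definition of $\Pi_n$.

If $\Pi$ is any separable partition, its strict separators form an open set. One of them has distinct columns on distinct blocks. It is a separator of the original problem, so $\Pi_n$ refines $\Pi$.

(b) A separator remains a separator after restriction, so every estimable set lies in a block. Conversely, let $A$ be a block, and let $B'$ be a separator of the restricted problem, extended arbitrarily to the other classes. Let $B^\circ$ strictly separate $\Pi_n$. Then $B^\circ+\varepsilon B'$ is a separator for small $\varepsilon>0$. Hence $B'$ has equal columns on $A$.

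(c) Let $A_i$ be the block of $Y_i$, and put $v_{ik}=\bar x_i^\top\Theta_k$. The negative log-likelihood is

$$\sum_i\Big(\log\sum_{k\in A_i}e^{v_{ik}}-v_{iY_i}\Big)+\sum_i\log\Big(1+\frac{\sum_{k\notin A_i}e^{v_{ik}}}{\sum_{k\in A_i}e^{v_{ik}}}\Big).$$

The first sum is the total of the restricted losses. Adding a large multiple of $B^\circ$ leaves it unchanged and sends the second, nonnegative sum to zero. Along any minimizing sequence, therefore, each restricted loss tends to its minimum and the second sum tends to zero.

Each restricted loss is convex with a unique minimizer, so the within-block contrasts converge. The asserted divergence then follows from the second sum. □

**Remark A.3.** General position is not enough. Let $u_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/3$. Give $u_j$ label $j$ and $2u_j$ label $j+1$, modulo 3, and fit an intercept. No three of the six points are collinear.

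For a separator, let $\varphi_j$ be the score of class $j$ minus that of class $j+1$. Then $\varphi_j(0)=2\varphi_j(u_j)-\varphi_j(2u_j)\ge0$, while $\sum_j\varphi_j=0$. This forces a tie at every observation. Yet $\varphi_j(x)=\det(x,u_j)$ defines a separator with three distinct columns.

## B POPULATION WITNESSES

### B.1 Imported results

We use three results of Anonymous (2026). None of them assumes softmax labels.

**Fact 1** (its Lemma B.3). *Let $v\in L^2$ and $Q\succeq0$. There is $u\in L^2$ with $v+u\in\mathcal C_Y$ and $\mathbb Euu^\top\preceq Q$ if and only if $\mathbb E\operatorname{dist}^2_\Lambda(v,\mathcal C_Y)\le\operatorname{tr}(\Lambda Q)$ for every $\Lambda\succeq0$.*

For the other two, let $\xi$ be a finite-dimensional random vector with iid copies $\xi_i$. Independently, take iid $g_i\sim N(0,I_m)$, where $m/n\to\kappa\in(0,1)$. Let $z\sim N(0,I_r)$ be independent of $\xi$, and let $w=w(z,\xi)$ satisfy $\mathbb Eww^\top\prec\kappa I_r$.

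**Fact 2** (its Theorem E.3, without ties). *Let $Y=Y(\xi)$, $\mu(\xi)\in L^2$, and $D\ne0$. Suppose $v=\mu(\xi)+D(z+w)$ satisfies $v_Y-v_k\ge1/2$ for all $k\ne Y$. Then w.h.p. some $W\in\mathbb R^{m\times r}$ places every $\mu(\xi_i)+DW^\top g_i$ in the interior of $\mathcal C_{Y_i}$.*

**Fact 3** (its Lemma D.1, with competitor $(I_r,w)$ and a small ridge). *Let $\ell(\cdot\,;\xi)\ge0$ be convex and $C^3$, with it and its derivatives jointly measurable. Assume that its second and third derivatives, and its value and gradient at zero, are uniformly bounded. Let $b(\xi)$ have all moments, and assume $\mathbb E\,b(\xi)(z+w)^\top=0$. For every $\varepsilon>0$, w.h.p. some $W$ satisfies*

$$\frac1n\sum_i\ell(W^\top g_i;\xi_i)+\frac12\Big\|\frac1n\sum_ib(\xi_i)g_i^\top W\Big\|_F^2\le\mathbb E\ell(z+w;\xi)+\varepsilon.$$

### B.2 A population alternative

Let $z$ be a standard Gaussian vector of any finite dimension, independent of $(z_0,Y)$. A *primal witness at level $\kappa$* is a random vector

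$$v=Mt+D(z+w)\in\mathcal C_Y,\qquad\mathbb Eww^\top\preceq\kappa I.$$

A *dual witness at level $\kappa$* is a random vector

$$p=F(z+w)\in\mathcal C_Y^\circ,\qquad\mathbb Ept^\top=0,\qquad\mathbb Eww^\top\preceq(1-\kappa)I.$$

Conditional expectation lets us take $w$ to be a function of $(z,z_0,Y)$.

Any $u$ with $\mathbb Euu^\top\preceq cDD^\top$ lies in the range of $D$ almost surely. It therefore equals $Dw$, where $w=D^\dagger u$ and $\mathbb Eww^\top\preceq cI$. Together with Fact 1, applied with $H=(DD^\top)^{1/2}$, this gives

$$\begin{aligned}1/\alpha_{jk}&=\inf\{\kappa:\text{some primal witness at level }\kappa\text{ has }D^\top(e_j-e_k)\ne0\},\\ 1/\alpha_{\rm sep}&=\inf\{\kappa:\text{some primal witness at level }\kappa\text{ has }\operatorname{rank}D=q\}.\end{aligned}\tag{5}$$

The choice $M=0$, $D=I$, $w=-z$ shows that both infima are at most one.

The next proof obtains a dual witness from a loss gradient, as in Lemma F.3 of Anonymous (2026). A log-determinant penalty makes this possible even when singular primal witnesses exist.

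**Lemma B.1.** *For every $\kappa\in(0,1)$, at least one of the following holds.*

*(i) There is a nonzero dual witness at level $\kappa$.*

*(ii) At every level $\kappa'>\kappa$, there is a primal witness with $\operatorname{rank}D=q$ and $v_Y-v_k\ge1/2$ for all $k\ne Y$.*

*Proof.* **A penalized minimizer.** Take $z\in\mathbb R^q$, and put $v=Mt+D(z+w)$ and $f_k=(1+v_k-v_Y)_+\mathbb 1\{k\ne Y\}$. For $0<\lambda\le1$, minimize

$$\tfrac12\mathbb E\|f\|^2+\lambda\big(\tfrac12\|M\|_F^2+\tfrac12\|D\|_F^2-\log|\det D|\big)$$

over $M$, invertible $D$, and $w$ with $\mathbb Eww^\top\preceq\kappa I$.

The expression in parentheses has compact sublevel sets and is at least $(\|M\|_F^2+\|D\|_F^2)/4$. The admissible $w$ form a weakly compact subset of $L^2$, and the loss is convex and continuous in $v\in L^2$. A minimizer therefore exists. Comparison with $(M,D,w)=(0,I,0)$ shows that, as $\lambda\downarrow0$, $f$ stays bounded in $L^2$ and $\lambda M,\lambda D\to0$.

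**Stationarity.** The loss gradient is $p=\sum_kf_k(e_k-e_Y)$. Varying $M$ and $D$ gives

$$\mathbb Ept^\top=-\lambda M,\qquad\mathbb Ep(z+w)^\top=-\lambda D+\lambda D^{-\top}.\tag{6}$$

For fixed $M,D$, the problem in $w$ is convex, and $w=0$ is strictly feasible. The Lagrange multiplier theorem (Luenberger, 1969, Section 8.3) gives $V\succeq0$ with

$$D^\top p=-Vw,\qquad V\,\mathbb Eww^\top=\kappa V.$$

Put $F=D^{-\top}V$, so that $p=-Fw$. Then

$$\mathbb Epp^\top=\kappa FF^\top,\qquad\mathbb Epz^\top=\kappa F-\lambda D+\lambda D^{-\top}.$$

In particular, $F$ stays bounded. Expanding the square gives

$$\begin{aligned}\mathbb E(p-Fz)(p-Fz)^\top&=(1-\kappa)FF^\top+\lambda(DF^\top+FD^\top)-2\lambda D^{-\top}VD^{-1}\\&\preceq(1-\kappa)FF^\top+o(1)I.\end{aligned}$$

Pass to a subsequence along which $F$ converges and $f$ converges weakly. By (6) and weak lower semicontinuity, the weak limit of $p$ is a dual witness at level $\kappa$. If it is nonzero, (i) holds.

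**A zero limit gives a strict witness.** Otherwise $f\rightharpoonup0$, so $\mathbb E\sum_kf_k\to0$. Equation (6) gives

$$\mathbb E\sum_kf_k(f_k-1)=\mathbb Ep^\top v=\lambda(q-\|M\|_F^2-\|D\|_F^2)\le\lambda q.$$

Thus $f\to0$ in $L^2$.

Put $m_0=-\mathbf 1$ and $m_y=e_y$ for $y\ge1$, so that $m_y$ favors class $y$ by a unit margin. For an independent $z'\sim N(0,I_q)$, define

$$w'=\sigma^{-1}\big(\|f\|+2\sigma\|z'\|-\tfrac12\big)_+m_Y,\qquad v'=v+\sigma(z'+w').$$

Since $v_Y-v_k\ge1-\|f\|$, every margin of $v'$ is at least $1/2$. Choosing first $\sigma$ and then $\lambda$ small makes $\mathbb E\|w'\|^2$ arbitrarily small. By Cauchy–Schwarz, the second-moment matrix of $(w,w')$ is at most $(\kappa+\mathbb E\|w'\|^2)I$. Hence $v'$, with factor $[D,\sigma I]$, proves (ii). □

### B.3 A dual witness forces a merger

For a set $A$ with $|A|\ge2$, define

$$P_y=\Big\{\sum_{k\in A\setminus\{y\}}f_k(e_k-e_y):f_k\ge1\Big\}\quad(y\in A),\qquad P_y=\{0\}\quad(y\notin A).$$

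An *$A$-certificate* is a dual witness with $p\in P_Y$ whose factor $F$ is injective with range $E_A$.

**Lemma B.2.** *If there is a nonzero dual witness at level $\kappa$, then some set $A$ has an $A$-certificate at every level $\kappa_1\in(0,\kappa)$.*

*Proof.* Take $A,L$ from Lemma A.1. Then $Lp=LF(z+w)$ is a dual witness at level $\kappa$, and $LF$ has range $E_A$.

We first construct a bounded $\bar p(z_0,Y)\in P_Y$ with $\mathbb E\bar pt^\top=0$. Consider bounded functions $p'(z_0,Y)\in\mathcal C_Y^\circ\cap E_A$ that vanish when $Y\notin A$. Their moments $\mathbb Ep't^\top$ form a convex cone in the space of matrices with columns in $E_A$.

If this cone were proper, some nonzero $M$ in that space would satisfy $\mathbb Ep'^\top Mt\le0$ for every $p'$. Positivity of the class probabilities would give $(e_k-e_y)^\top Mt\le0$ almost surely for all $y,k\in A$. Exchanging $y$ and $k$ gives equality, so $M=0$, a contradiction.

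The cone is thus the whole space. We obtain $\bar p$ by adding a suitable $p'$ to $\mathbb 1\{Y\in A\}\sum_{k\in A}(e_k-e_Y)$.

For small $\varepsilon>0$,

$$\varepsilon^{-1}Lp+\bar p=\varepsilon^{-1}LF\big(z+w+\varepsilon(LF)^\dagger\bar p\big)$$

is a dual witness at level $\kappa_1$ with values in $P_Y$. Restricting the Gaussian coordinates to the row space of $LF$ makes the factor injective. Conditional expectation preserves membership in the convex set $P_Y$. □

**Lemma B.3.** *Suppose an $A$-certificate exists at level $\kappa_1$, and let $0<\kappa_0<\kappa_1$.*

*(a) For every primal witness at level $\kappa_0$, both $D^\top$ and $M^\top$ vanish on $E_A$.*

*(b) If $d/n\to\kappa_0$, then $A$ is estimable w.h.p.*

*Proof.* (a) Pad the Gaussian coordinates of the two witnesses to a common dimension. Rotate them separately so that $F^\top D$ is diagonal, with entries $\sigma_l\ge0$. Then realize both witnesses using the same $(z,z_0,Y)$:

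$$p=F(z+w),\qquad v=Mt+D(z+w').$$

For every coordinate $l$,

$$2\,\mathbb E(z_l+w_l)(z_l+w_l')=\mathbb E(z_l+w_l+w_l')^2+1-\mathbb Ew_l^2-\mathbb Ew_l'^2\ge\kappa_1-\kappa_0.$$

Polarity and $\mathbb Ept^\top=0$ give

$$0\ge\mathbb Ep^\top v\ge\tfrac12(\kappa_1-\kappa_0)\sum_l\sigma_l.$$

Thus $F^\top D=0$, which proves the assertion about $D$. It also follows that $p^\top v=0$ almost surely. Since $p\in P_Y$, we get $(e_k-e_y)^\top Mt=0$ on $\{Y=y\}$ for all $y,k\in A$. Because $z_0$ has a density, $M^\top(e_k-e_y)=0$.

(b) Write the design as $X=[Z,G]$, where $Z$ has rows $t_i^\top$ and $G$ is an independent $n\times(d-s)$ Gaussian matrix. W.h.p. $\|X\|_{\rm op}\le C_0\sqrt n$ for a constant $C_0$.

**A uniform lower bound.** On $\{Y\notin A\}$ we have $w=-z$, because $F$ is injective. The moment bound therefore gives $\mathbb P(Y\in A)\ge\kappa_1$. Fix $\kappa_2\in(\kappa_0,\kappa_1)$. W.h.p. the set $J=\{i:Y_i\in A\}$ has at least $\kappa_2n$ elements.

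The laws $N(a,\sigma^2)$ with $a^2+\sigma^2=1$ have uniformly bounded densities on $[-1/2,1/2]$. By the Gaussian domination in Assumption 2.2, there is thus $C_1$ such that every unit vector $b$ satisfies $\mathbb P(|\bar x^\top b|\le u\mid Y\in A)\le C_1u$. Hence $\mathbb E[e^{-|\bar x^\top b|/\delta}\mid Y\in A]\le C_1\delta$. For $\delta\le1/C_1$ and $|J|\ge\kappa_2n$, Markov's inequality gives

$$\mathbb P\Big(\sum_{i\in J}|\bar x_i^\top b|\le2\delta n\ \Big|\ J\Big)\le e^{2n}(C_1\delta)^{\kappa_2n}.$$

The sphere has a $(\delta/C_0)$-net with at most $(3C_0/\delta)^{d+1}$ points. Since $\kappa_2>\kappa_0$, the union bound tends to zero for a small fixed $\delta$. Using the bound on $\|X\|_{\rm op}$, we conclude that w.h.p.

$$\sum_{i\in J}|\bar x_i^\top b|\ge\delta n\|b\|\qquad\text{for every }b.\tag{7}$$

**An approximate sample certificate.** The subspace $\ker G^\top$ is uniformly distributed and independent of $Z$ and the labels. We may therefore realize it as the column space of an $n\times(n-d+s)$ Gaussian matrix $\Gamma$, also independent of them.

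Apply Fact 3 to $\Gamma$, whose aspect ratio tends to $1-\kappa_0>1-\kappa_1$. Take $b(\xi)=t$; injectivity of $F$ gives the balance condition. For $\ell$, take the convolution of $\operatorname{dist}^2(F\,\cdot\,,P_Y)$ with $N(0,\sigma^2I)$. The squared distance is convex with Lipschitz gradient. Hence $\ell$ satisfies the hypotheses and exceeds the squared distance by between $0$ and $\sigma^2\|F\|_F^2$.

For any fixed $\varepsilon>0$, a small $\sigma$ gives w.h.p. a matrix $Q=\Gamma WF^\top$, with rows $q_i^\top$, such that

$$G^\top Q=0,\qquad\|Z^\top Q\|_F\le\varepsilon n,\qquad\sum_i\operatorname{dist}^2(q_i,P_{Y_i})\le\varepsilon^2n.$$

Project each row onto $P_{Y_i}$. The resulting $Q'$ satisfies $\|X^\top Q'\|_F\le(1+C_0)\varepsilon n$.

**Excluding separators.** Let $B$ be a separator of the problem restricted to $A$, extended arbitrarily to the other classes. Let $b=B_j-B_k$ be its longest contrast within $A$. For $i\in J$, the number $|\bar x_i^\top b|$ is at most the sum of the margins against $j$ and $k$. Since the rows of $Q'$ lie in $P_{Y_i}\subseteq E_A$, (7) gives

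$$\delta n\|b\|\le\sum_{i\in J}\sum_{l\in A}\bar x_i^\top(B_{Y_i}-B_l)\le-\langle X^\top Q',B\rangle\le C_2\varepsilon n\|b\|.$$

The constants $\delta$ and $C_2$ do not depend on $\varepsilon$. Taking $\varepsilon<\delta/C_2$ forces $b=0$. □

## C PROOF OF THEOREM 2.3

**The merging procedure.** Fix $\kappa\in(0,1)$ and begin with the partition into singletons. If the pooled problem has a nonzero dual witness at level $\kappa$, merge the blocks in the set $A$ given by Lemma B.2. Repeat until there is no such witness or only one block remains. Call the final partition $\Pi(\kappa)$. It has three properties.

1. If $d/n\to\kappa_0\in(0,\kappa)$, then w.h.p. every separator has equal columns on each block.
2. Every primal witness at a level below $\kappa$ has $D^\top e_j=D^\top e_k$ and $M^\top e_j=M^\top e_k$ whenever $j,k$ share a block.
3. If there are at least two blocks, the pooled problem satisfies Lemma B.1(ii).

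Property 3 follows from Lemma B.1 and the stopping rule. The other two follow by induction over the mergers. A separator or witness that is constant on the current blocks is one for the pooled problem, and Lemma B.3 makes it constant on the newly merged block.

**Above the threshold.** Let $n/d\to\alpha>\alpha_{jk}$, and choose $\kappa\in(1/\alpha,1/\alpha_{jk})$. Suppose that $\Pi(\kappa)$ splits $j$ from $k$. Copying the coordinates of a witness in property 3 within blocks gives a witness at a level below $1/\alpha_{jk}$ with $D^\top(e_j-e_k)\ne0$. This contradicts (5). Property 1 now gives $T_{jk}\le n$ w.h.p.

**Below the threshold.** Let $n/d\to\alpha\in(1,\alpha_{jk})$, and choose $\kappa\in(1/\alpha_{jk},1/\alpha)$. By (5) and property 2, $\Pi(\kappa)$ splits $j$ from $k$. Property 3 and Fact 2 show that this partition is separable w.h.p. Thus $T_{jk}>n$ w.h.p. Interpolation gives $T_{jk}>d$ almost surely, which covers smaller ratios. Hence $T_{jk}/d\to\alpha_{jk}$ in $[1,\infty]$.

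**The extreme thresholds.** Definition (2) gives $\max\alpha_{jk}=\alpha_\star$ and $1\le\alpha_{\rm sep}\le\min\alpha_{jk}$. If $1<1/\kappa<\min\alpha_{jk}$, then property 2 shows that $\Pi(\kappa)$ consists of singletons. Property 3 and (5) give $\alpha_{\rm sep}\ge1/\kappa$. Therefore $\alpha_{\rm sep}=\min\alpha_{jk}$.

**The min–max identity.** Transitivity of $\sim$ gives $T_{jk}\le\max\{T_{jl},T_{lk}\}$. Theorem 2.1 gives, almost surely,

$$T_{jk}=\min_{A\supseteq\{j,k\}}T_\star(A)=\max_{\Pi\text{ splitting }j\text{ from }k}T_{\rm sep}(\Pi).$$

The limits just proved apply to each restricted or pooled problem, with the law of large numbers accounting for discarded observations. Dividing by $d$ proves ultrametricity and (3).

Finally, $\alpha_{jk}\le1/h(\{j\},\{k\})<\infty$. An estimable set has no separable bipartition, so for $|A|\ge2$,

$$\alpha_\star(A)\ge\frac1{h(A\setminus\{k\},\{k\})}\ge2\qquad(k\in A).\tag{8}$$

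Together with (3), this gives $\alpha_{jk}\ge2$. □

## D SIMULTANEOUS MERGERS AND PRESCRIBED HIERARCHIES

### D.1 Preliminary lemmas

Throughout this appendix, $z_0\sim N(0,I_s)$ before any restriction. The thresholds are limits of merging times, so they do not depend on the signal coordinates used to represent a model.

**Lemma D.1.** *The thresholds of every restricted and pooled problem are continuous under pointwise convergence of the functions $\mathbb P(Y=y\mid z_0)$ to positive limits.*

*Proof.* Fix $H\succ0$ and $M$. The numerator in (1) is bounded away from zero. The denominator converges uniformly in $\Lambda$, because its integrand is at most $\|Mt+Hz_1\|^2$. Thus $R(H,M)$ is continuous in the label law, and $\alpha_{\rm sep}$ is lower semicontinuous.

Next suppose that $\alpha_\star>\alpha>0$ along a convergent sequence of laws. Choose pairs with $R(H,M)\ge\alpha$, scaled so that $\|H\|_F^2+\|M\|_F^2=1$. By dominated convergence, any subsequential limit satisfies

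$$\alpha\,\mathbb E\operatorname{dist}_\Lambda^2(Mt+Hz_1,\mathcal C_Y)\le\operatorname{tr}(\Lambda H^2)\qquad(\Lambda\succeq0).$$

If $H=0$, then $Mt\in\bigcap_y\mathcal C_y=\{0\}$ almost surely, contradicting the normalization. Hence $\alpha_\star$ is upper semicontinuous.

Both arguments apply after restriction and pooling. By (3), every $\alpha_{jk}$ is both upper and lower semicontinuous. □

**Lemma D.2.** *Let $|A|\ge2$ and $j\notin A$. If $1/h(A,\{j\})<\alpha_\star(A)$, then w.h.p. $A$ is not a block of any $\Pi_n$. The same holds within a restricted and pooled problem.*

*Proof.* Choose $\alpha$ between the two thresholds. W.h.p., at time $\lfloor\alpha d\rfloor$, the set $A$ is not estimable and cannot be separated from $j$. The first property then holds at all earlier times, and the second at all later times. By Theorem 2.1, a block has neither property. □

**Lemma D.3.** *(a) Fix a set $A$, a partition of $A$ into at least two blocks, and linear scores $M_0z_0$ for the blocks with an almost surely unique maximizer $\hat Y$. Suppose that $\varepsilon=\mathbb P(Y\in A,\ Y\notin\hat Y)\to0$ along a sequence of label laws. Then the separability threshold of the restricted and pooled problem tends to infinity.*

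*(b) Let $a,b\in\mathbb R^s$ and $\delta>0$. Suppose $\mathbb P(Y\in A\mid z_0)\ge\delta$ within sup-norm distance $\delta$ of $a$ and of $b$. Suppose also that $\mathbb P(Y\in A'\mid z_0)\ge\delta$ within distance $\delta$ of $(a+b)/2$. Then $h(A,A')$ has a positive lower bound depending only on $s$, $\delta$, and an upper bound for $\|a\|$ and $\|b\|$.*

*Proof.* (a) In (1), take $H=I$ and $Mt=NM_0z_0$. By Cauchy–Schwarz, the reciprocal of the threshold is at most

$$\mathbb E\operatorname{dist}^2(NM_0z_0+z_1,\mathcal C_{\hat Y})+\sqrt\varepsilon\,\|NM_0z_0+z_1\|_{L^4}^2.$$

The first integrand is at most $\|z_1\|^2$ and almost surely vanishes for large $N$. Let $\varepsilon\to0$ and then $N\to\infty$.

(b) For any shift $\zeta$, an affine function cannot be positive at $a+\zeta$ and $b+\zeta$ and negative at their midpoint. Also $\rho(u)\ge1/2$ for $u\le0$. If $\|\zeta\|_\infty\le\delta$, the integrand in (4) therefore has conditional mean at least $\delta/2$ at one of the three points. Integrate over $\zeta$, using a lower bound for the Gaussian density on the three cubes. □

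### D.2 Proof of Theorem 3.1

For (a)–(c), it suffices to verify the inequality in Lemma D.2 for every $A$ with $2\le|A|<K$. By Lemma D.1, these finitely many strict inequalities persist in a neighborhood. Fix distinct $k,k'\in A$ and $j\notin A$.

(a) Represent the true scores as $\gamma$ times $K$ independent standard Gaussian variables. Since $\rho>0$ and the minimum in (4) is attained,

$$h(A,\{j\})>h(A\setminus\{k\},\{j\})=h(A\setminus\{k\},\{k\}).$$

The equality is exchangeability. Now apply (8).

(b) The vector $t$ is centered and independent of $Y$. Jensen's inequality gives $h(A,A')=\mathbb P(Y\in A\cup A')/2$. Again $h(A,\{j\})>h(A\setminus\{k\},\{k\})$, and (8) applies.

(c) The true log-odds are $b_0+\gamma S_0^{1/2}z_0$. Lemma D.3(a) gives $\alpha_{\rm sep}\to\infty$ as $\gamma\to\infty$, and $\alpha_\star(A)\ge\alpha_{\rm sep}$ by (3).

Because $S_0$ is invertible, the scores $S_0^{1/2}z_0$ can be prescribed up to a common shift. Choose $a$ and $b$ that give the classes $(k,k',j)$ the scores $(2,-2,1)$ and $(-2,2,1)$, respectively, and give all other classes score zero. For large $\gamma$, the most probable classes in fixed neighborhoods of $a$, $b$ and their midpoint are $k$, $k'$ and $j$. A most probable class has probability at least $1/K$. Lemma D.3(b) therefore bounds $1/h(A,\{j\})$ uniformly for large $\gamma$.

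For the last assertion, Jensen's inequality gives

$$h(A,A')=\min_{a\in\mathbb R}\big\{\mathbb P(Y\in A)\rho(a)+\mathbb P(Y\in A')\rho(-a)\big\}.$$

This is strictly increasing in both probabilities. If $\mathbb P(Y=j)\ge\mathbb P(Y=k)$ for some $j\notin A$ and $k\in A$, then (8) and Lemma D.2 exclude $A$ as a block. Two disjoint sets cannot both escape this exclusion. □

### D.3 Proof of Theorem 3.2

**The model.** Give each nonroot node $c$ of the tree its own signal coordinate $z_c$, and write $\iota_c$ for the corresponding unit vector. Given parameters $r_\nu\ge1$ at the internal nodes, define recursively

$$\omega_\nu=1+\sum_{\mu\text{ internal, strictly below }\nu}\gamma_\mu,\qquad\gamma_\nu=r_\nu\omega_\nu.$$

Let the true score of class $j$ be

$$\eta_j=\sum_{c\ne\text{root}:\ j\in A_c}\gamma_{\operatorname{parent}(c)}\,z_c.$$

This is a softmax model with $b_0=0$. Each leaf has an independent coordinate, so $S\succ0$.

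If $j\in A_c$ and $k\in A_{c'}$ for distinct children $c,c'$ of $\nu$, then

$$|\eta_j-\eta_k-\gamma_\nu(z_c-z_{c'})|\le\omega_\nu\|z_0\|_\infty.\tag{9}$$

The scales $\gamma_\nu$ increase toward the root. Hence moving $z_0$ by $\zeta$ changes any score difference within $A_\nu$ by at most $3\gamma_\nu\|\zeta\|_\infty$.

The *local problem at $\nu$* restricts to $A_\nu$ and pools by the children of $\nu$. Let $\beta_\nu(r)$ be its separability threshold. It is continuous in $r$ by Lemma D.1.

**Large $r_\nu$ gives a large threshold.** In (9), suppose that $z_c<z_{c'}$. Then

$$\mathbb P(Y=j\mid z_0)\le e^{\eta_j-\eta_k}\le\exp\big\{-\omega_\nu\big(r_\nu(z_{c'}-z_c)-\|z_0\|_\infty\big)\big\}.$$

This tends to zero along every parameter sequence with $r_\nu\to\infty$. Apply Lemma D.3(a) with the scores $z_c$. It gives $\beta_\nu\to\infty$ as $r_\nu\to\infty$, uniformly in the other parameters.

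**A lower bound on overlap.** Let $z^\nu$ equal $7$ at the nonroot nodes on the path from the root to $\nu$, and zero elsewhere. At this point, all classes in $A_\nu$ have equal scores. They lead any other class by at least $7\gamma_{\nu'}$, where $\nu'$ is the lowest common ancestor of that class and $\nu$. They therefore remain ahead within sup-norm distance $2$ of $z^\nu$.

Let $\mu$ be either $\nu$ or an internal child of $\nu$. Let $c_1,c_2$ be distinct children of $\mu$, and let $c'\notin\{\mu,c_1,c_2\}$ be a child of $\nu$. Consider the two points

$$z^\nu+\frac{\gamma_\mu}{2\gamma_\nu}\iota_{c'}\pm(\iota_{c_1}-\iota_{c_2}).$$

At these points and at their midpoint, the top scores belong to $A_{c_1}$, $A_{c_2}$ and $A_{c'}$, respectively. In each case the lead over the rest of $A_\nu$ is $\gamma_\mu/2$. The lead stays positive within distance $\gamma_\mu/(7\gamma_\nu)$.

By Lemma D.3(b), there is a positive function $\chi_K$ such that

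$$h(A,A_{c'})\ge\chi_K(\vartheta)\tag{10}$$

whenever $\gamma_\mu/\gamma_\nu\ge\vartheta>0$, the set $A$ contains $A_{c_1}\cup A_{c_2}$, and $A$ is disjoint from $A_{c'}$.

**Siblings merge simultaneously.** There are finitely many trees on $K$ leaves. Choose $r_-\ge1$, depending only on $K$, such that $\beta_\nu>1/\chi_K(1)$ whenever $r_\nu\ge r_-$.

Apply (10) with $\mu=\nu$. In the local problem, every set of at least two children has existence threshold at least $\beta_\nu$, by (3). Lemma D.2 therefore excludes each such proper set as a block. W.h.p. the local problem passes from separable to estimable at a single time $\tau_\nu$, and $\tau_\nu/d\to\beta_\nu$.

**Small $r_\nu$ gives a bounded threshold.** Set $r_\nu=r_-$. We use the bound $\beta_\nu\le1/h(A_c,A_{c'})$, valid for any two children of $\nu$.

If $\nu$ has an internal child, let $\mu$ be one with the largest scale. Then $\omega_\nu\le K\gamma_\mu$, so $\gamma_\mu/\gamma_\nu\ge1/(Kr_-)$. Apply (10) with $A=A_\mu$.

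If all children are leaves, then $\gamma_\nu=r_-$. Within distance $1$ of $z^\nu$, each child has probability at least $e^{-2r_-}/K$. Apply Lemma D.3(b) with $a=b=z^\nu$.

In both cases $\beta_\nu\le c_K$, for a constant depending only on $K$.

**Matching the heights.** Suppose every $u_\nu>c_K$. Choose $r_+>r_-$ such that $\beta_\nu>u_\nu$ whenever $r_\nu=r_+$. On the box $\prod_\nu[r_-,r_+]$, the continuous function $\beta_\nu-u_\nu$ is negative on the face $r_\nu=r_-$ and positive on the opposite face. The Poincaré–Miranda theorem gives a point where $\beta_\nu=u_\nu$ for all $\nu$.

**Identifying the merging times.** For these parameters, w.h.p. the times $\tau_\nu$ increase strictly toward the root. Let $\nu$ be the lowest common ancestor of $j$ and $k$.

If $n\ge\tau_\nu$, then $A_\nu$ is estimable, by induction from the leaves. Indeed, a separator for $A_\nu$ has equal columns below each child. It is thus a separator of the local problem, and so has equal columns throughout.

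If $n<\tau_\nu$, take any set $A\supseteq\{j,k\}$, with lowest common ancestor $\mu$. Then $n<\tau_\mu$, so the local problem at $\mu$ has a strict separator with distinct columns. Its restriction shows that $A$ is not estimable.

Theorem 2.1 now gives $T_{jk}=\tau_\nu$ w.h.p. Hence $\alpha_{jk}=u_{jk}$, and the blocks that occur are exactly the sets $A_\nu$.

The conclusion about the blocks used only finitely many strict inequalities between thresholds: those in Lemma D.2 and the ordering of the $\beta_\nu$ along the tree. By Lemma D.1, these persist in a neighborhood of $(S,0)$. □
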